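# ℓ₀ Factor Analysis: The Sharp Step Size for P-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ℓ₀ Factor Analysis, a sample covariance matrix is split into a low-rank part and a sparse part, both positive semidefinite. The objective contains an ℓ₀ penalty with weight $C$ and a Kullback–Leibler misfit with weight $\mu$. The existing necessary condition in terms of proximal stationary (P-stationary) points covers only global minimizers with a positive definite sparse part, and its range of step sizes turns out to be incorrect. We first show that the P-stationary points are exactly the local minimizers, with no definiteness assumption. We then determine the step sizes for which all global minimizers are P-stationary, uniformly over all dimensions and all sample covariance matrices with eigenvalues at least $a$. The threshold is exactly $Ca^2/(2\mu^2)$ if $\mu\ge a$ or $C\le a\mu/(a+\mu)$, and we locate it within a factor of four otherwise. A finite algorithm that reaches P-stationarity with an explicit step size is also given.

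## I. Introduction

Factor Analysis (FA) explains a zero-mean random vector $y\in\mathbb R^p$ through a few hidden factors,
$$y=\Gamma u+w, \tag{1}$$
where $\Gamma\in\mathbb R^{p\times r}$, the factor vector $u$ has identity covariance, and the noise $w$ is independent of $u$. The covariance of $y$ is the sum of the low-rank matrix $L=\Gamma\Gamma^\top$ and the noise covariance $S$. Both must be recovered from a sample covariance matrix $\check\Sigma$. Ciccone, Ferrante and Zorzi [1] treated diagonal $S$, using the Kullback–Leibler (KL) divergence as the misfit. Wang, Zhu and Liu [2] replaced diagonality by an ℓ₀ penalty.

The main theorem of [2] (Theorem 2 there) concerns P-stationary points, at which $S$ is fixed by a hard-thresholded gradient step of size $\gamma$ on the Lagrangian. It assumes that the smooth part of the objective is strictly convex and has a $K$-Lipschitz gradient on a sublevel set. It makes two claims:

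- a global minimizer with $S\succ0$ is P-stationary for every $\gamma\in(0,1/(2K))$;
- a P-stationary point is a local minimizer.

The sequel [3] states the range $(0,1/K)$ for a log-barrier version of the problem, in which singular matrices do not occur.

The range $(0,1/K)$ is known for unconstrained ℓ₀ problems [4] and for box constraints [5]. It is closely tied to lower bounds on the nonzero entries of minimizers, which are known for least squares [6] and for Lipschitz losses on boxes [7]. Those arguments set a small entry to zero, an operation that can leave the semidefinite cone. For general convex constraints, Feng and Wu [8] describe the local minimizers through convex subproblems, and Zhang, Xiu and Qi [9] obtain multipliers under a Slater-type condition. Neither result provides a step size.

This paper contains the following results.

1. For every differentiable convex smooth part, P-stationarity is equivalent to local optimality (Theorem 1).
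2. For the FA objective, we give an explicit, dimension-free range of $\gamma$ that is valid at all global minimizers, singular or not (Theorem 2). This is the main result. The range is exactly optimal if $\mu\ge a$ or $C\le a\mu/(a+\mu)$, and optimal within a factor of four otherwise.
3. The range $(0,1/(2K))$ fails even when $S\succ0$, both for the abstract model of [2] and for the FA objective (Section V).

### A. Organization

Section II states the problem. Section III develops the optimality theory, and Section IV derives an algorithm from it. Section V contains the counterexamples, and Section VI concludes. The extremal instances are constructed in the Appendix.

### B. Notation

We write $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_2$ for the Frobenius and spectral norms. The set of positions of the nonzero entries of $X$ is $\operatorname{supp}X$, and $\|X\|_0$ is its cardinality. The symbols $e_i$, $\oplus$ and $\otimes$ denote coordinate vectors, direct sums and Kronecker products.

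## II. Problem Formulation and Existence of a Solution

Given $\check\Sigma\succ0$ and $C,\mu>0$, the problem of [2] is
$$\min_{(L,S)\in\mathscr D}\ F(L,S):=f(L,S)+C\|S\|_0, \tag{2}$$
where $\mathscr D=\{(L,S):L\succeq0,\ S\succeq0,\ L+S\succ0\}$ and, up to an additive constant,
$$f(L,S)=\operatorname{tr}L+\mu\,\mathcal D(L+S\,\|\,\check\Sigma). \tag{3}$$
Here $\mathcal D(X\|Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-p\ge0$. We write $f_{\check\Sigma}$ when the data matter. For a set $\Omega$ of positions, let
$$\mathscr D(\Omega)=\{(L,S)\in\mathscr D:\operatorname{supp}S\subseteq\Omega\}.$$

The following facts are standard.

**Lemma 1.** *Let $X,Y\succ0$.*

1. *If $Q$ has full column rank, then $\mathcal D(Q^\top XQ\|Q^\top YQ)\le\mathcal D(X\|Y)$, with equality for square $Q$. If $Z\succeq0$, then $\mathcal D(X+Z\|Y+Z)\le\mathcal D(X\|Y)$.*
2. *For each $h>0$ there is $k\ge1$, independent of the dimension, such that $\mathcal D(X\|Y)\le h$ implies $k^{-1}Y\preceq X\preceq kY$ and $\|X-Y\|_{\rm F}\le k\|Y\|_2$.*

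*Proof.* The quantity $\mathcal D$ is twice the relative entropy of two centered Gaussian laws. Point 1 is therefore the data-processing inequality [10], applied to a linear map and to the addition of independent noise.

For Point 2, write $\mathcal D(X\|Y)=\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $Y^{-1/2}XY^{-1/2}$. The summands are nonnegative, so all $\lambda_i$ lie in a compact subinterval of $(0,\infty)$ determined by $h$. On that interval, $(\lambda-1)^2$ is at most a constant times $\lambda-1-\log\lambda$. ∎

By Point 2, the sublevel sets of $f$ in $\mathscr D$ are compact. Thus $f$ attains its minimum on each $\mathscr D(\Omega)$, and (2) has a solution, as shown in [2, Theorem 1]. By Point 1, every $Q$ of full column rank satisfies
$$f_{Q^\top\check\Sigma Q}(Q^\top LQ,\,Q^\top SQ)\le\max\{1,\|Q\|_2^2\}\,f_{\check\Sigma}(L,S). \tag{4}$$

*Remark 1.* The function (3) is convex, but it is affine in the directions $(\Delta,-\Delta)$. It therefore lacks the strict convexity assumed in [2]. We use only convexity.

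## III. Optimality Theory

### A. ℓ₀ proximal operator and P-stationarity

As in [2], the operator $\operatorname{prox}_{\gamma C\|\cdot\|_0}$ keeps the entries of modulus greater than $\sqrt{2\gamma C}$ and sets the others to zero. At a feasible pair we write $\Lambda=\nabla_Lf$ and $\Xi=\nabla_Sf$.

**Definition 1** ([2]). A pair $(L,S)\in\mathscr D$ is *P-stationary with parameter $\gamma>0$* if $\Lambda\succeq0$, $\langle\Lambda,L\rangle=0$, and some $\Theta\succeq0$ satisfies $\langle\Theta,S\rangle=0$ and
$$\operatorname{prox}_{\gamma C\|\cdot\|_0}[S-\gamma(\Xi-\Theta)]=S.$$

With $G=\Xi-\Theta$ and $\Omega=\operatorname{supp}S$, the last equation is equivalent to
$$\begin{aligned}
&G_{ij}=0\ \text{ and }\ |S_{ij}|>\sqrt{2\gamma C} &&\text{for }(i,j)\in\Omega,\\
&|G_{ij}|\le\sqrt{2C/\gamma} &&\text{for }(i,j)\notin\Omega.
\end{aligned}\tag{5}$$
The condition becomes stronger as $\gamma$ grows.

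### B. General optimization model

In this subsection only, $f$ is any differentiable convex function on the set of symmetric pairs with $L+S\succ0$. Given $S\succeq0$, put $J=\{i:S_{ii}>0\}$. Then $\Omega=\operatorname{supp}S$ lies in $J\times J$ and contains its diagonal.

**Theorem 1.** *For $(L,S)\in\mathscr D$, the following are equivalent:*

1. *$(L,S)$ is a local minimizer of (2);*
2. *$(L,S)$ minimizes $f$ on $\mathscr D(\Omega)$;*
3. *$(L,S)$ is P-stationary for some $\gamma>0$.*

*The multiplier $\Theta$ can be chosen with support in $J\times J$. Moreover, P-stationarity with parameter $\gamma$ implies $F(L',S')\ge F(L,S)$ for all $(L',S')\in\mathscr D$ with $\max_{i,j}|S'_{ij}-S_{ij}|\le\sqrt{\gamma C/2}$.*

The equivalence of 1 and 2 is an instance of [8, Theorem 3.3]. The multiplier comes from the classical duality between sparse semidefinite matrices and completable ones [11].

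*Proof.* (1 ⇒ 2) On $\mathscr D(\Omega)$ the penalty is at most $C\|S\|_0$. Hence $(L,S)$ minimizes $f$ locally on this convex set, and therefore globally.

(2 ⇒ 3) Varying $L$ along $L+tvv^\top$, $t\ge0$, gives $\Lambda\succeq0$. Rescaling $L$ and $S$ separately gives $\langle\Lambda,L\rangle=\langle\Xi,S\rangle=0$. Also, $\langle\Xi,Z\rangle\ge0$ for every $Z\succeq0$ supported in $\Omega$.

Let $\mathcal K$ consist of the restrictions to $\Omega$ of the positive semidefinite matrices supported in $J\times J$. This convex cone is closed, because the restriction retains the diagonal, which bounds all other entries.

Suppose the restriction of $\Xi$ were outside $\mathcal K$. Separation would give a symmetric $Z$ supported in $\Omega$ with $\langle\Xi,Z\rangle<0$ and $v^\top Zv\ge0$ for all $v$ supported in $J$. Then $Z\succeq0$, a contradiction.

So some $\Theta\succeq0$ supported in $J\times J$ agrees with $\Xi$ on $\Omega$. It satisfies $\langle\Theta,S\rangle=\langle\Xi,S\rangle=0$, and (5) holds for small $\gamma$.

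(3 ⇒ 1) For $(L',S')\in\mathscr D$, convexity and complementarity give
$$f(L',S')-f(L,S)\ge\langle\Lambda,L'\rangle+\langle\Theta,S'\rangle+\langle G,S'-S\rangle\ge\sum_{(i,j)\notin\Omega}G_{ij}S'_{ij}.$$
In the stated neighborhood, (5) shows that no entry in $\Omega$ vanishes. Each new nonzero entry contributes at least $-C$ to the sum and adds $C$ to the penalty. Hence $F(L',S')\ge F(L,S)$. ∎

### C. The sharp step size

We return to the objective (3). For $a>0$, let $\gamma_*=\gamma_*(C,\mu,a)$ be the supremum of those $\gamma$ with the following property: for every $p$ and every $\check\Sigma\succeq aI_p$, every global minimizer of (2) is P-stationary with parameter $\gamma$. By (5), the property then holds for all $\gamma\in(0,\gamma_*)$. For given data one can take $a=\lambda_{\min}(\check\Sigma)$.

**Theorem 2.** *Let $C,\mu,a>0$.*

1. *If $\mu\ge a$ or $C\le a\mu/(a+\mu)$, then*
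$$\gamma_*=\frac{Ca^2}{2\mu^2}.$$
*In this case every nonzero entry of $S$ at a global minimizer has modulus at least $Ca/\mu$, and this bound is best possible.*
2. *If $\mu<a$ and $a\mu/(a+\mu)<C<\mu\log(1+a/\mu)$, then*
$$\frac{a^2}{2C(1+\mu/a)^2}\le\gamma_*\le\frac{a^2}{2C}.$$
3. *If $\mu<a$ and $C\ge\mu\log(1+a/\mu)$, then $C/2\le\gamma_*\le2C$.*

The three cases partition the parameter space, since $x/(1+x)<\log(1+x)$ for $x>0$.

The proof uses four lemmas and one construction. In the lemmas, $\check\Sigma\succeq aI$, the pair $(L,S)$ is a local minimizer, and $\Theta$ is the multiplier of Theorem 1 supported in $J\times J$. Put
$$\rho=\mu/a,\quad \kappa=\max\{1,\rho\},\quad A=\check\Sigma^{-1},\quad \Sigma=L+S,\quad W=\Sigma^{-1}.$$
Then $\mu A\preceq\rho I$, $\Xi=\mu(A-W)$ and $\Lambda=I+\Xi$. Furthermore,
$$\Lambda L=0,\qquad\Theta S=0,\qquad \mu A=\mu W+\Theta\ \text{ on }\Omega. \tag{6}$$
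In particular, $W_{ii}\le A_{ii}\le1/a$ for $i\in J$.

**Lemma 2.** *All entries of $G$ satisfy $|G_{ij}|\le\kappa$. If $i,j\in J$, then $|G_{ij}|\le\rho$.*

*Proof.* Outside $J\times J$ we have $G_{ij}=\Xi_{ij}$, and $-I\preceq\Xi\preceq\rho I$.

For $i\in J$ we have $G_{ii}=0$. Let $i\ne j$ belong to $J$. The matrix $X=\mu W+\Theta$ is positive definite and agrees with $\mu A$ at $(i,i)$ and $(j,j)$. Since $G=\mu A-X$, a suitable choice of $v=e_i\pm e_j$ gives
$$|G_{ij}|\le\mu|A_{ij}|+\tfrac\mu2(A_{ii}+A_{jj})=\tfrac\mu2v^\top Av\le\rho.\qquad∎$$

The next two lemmas remove small entries without leaving the cone. The first uses the diagonal compensation familiar from incomplete Cholesky factorization [12].

**Lemma 3.** *Suppose $i\ne j$ and $0<|S_{ij}|<C/\rho$. Put*
$$v=e_i-\operatorname{sign}(S_{ij})e_j,\qquad (L',S')=(L,\ S+|S_{ij}|vv^\top). \tag{7}$$
*Then $(L',S')\in\mathscr D$, $\operatorname{supp}S'\subsetneq\Omega$, and $F(L',S')<F(L,S)$.*

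*Proof.* Feasibility is clear. Since $i,j\in J$, the support loses $(i,j)$ and $(j,i)$ and gains nothing, which saves $2C$. The determinant of $\Sigma$ increases, so $f$ grows by at most $\mu|S_{ij}|v^\top Av\le2\rho|S_{ij}|<2C$. ∎

A diagonal entry can only be removed together with its row and column, whose other entries may be arbitrarily large. Complementarity nevertheless bounds the cost by a multiple of the diagonal entry alone.

**Lemma 4.** *Suppose $0<s:=S_{ii}<C/\kappa$. Let $S'$ be $S$ with row and column $i$ set to zero, and let*
$$L'=L+ts\,e_ie_i^\top,\qquad t=\begin{cases}1,&(WS)_{ii}>0,\\0,&\text{otherwise.}\end{cases} \tag{8}$$
*Then $(L',S')\in\mathscr D$, $\operatorname{supp}S'\subsetneq\Omega$, and $F(L',S')<F(L,S)$.*

*Proof.* Both $L'$ and $S'$ are positive semidefinite. With $z=\sqrt s\,e_i$ and $u=Se_i/\sqrt s$, the change in $\Sigma$ is
$$\Delta=(1+t)zz^\top-zu^\top-uz^\top.$$
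Put $x=z^\top Wz$, $q=u^\top Wu$ and $c=z^\top Wu=(WS)_{ii}$. From $uu^\top\preceq S\preceq\Sigma$ we get $q\le1$. Hence
$$c^2\le xq\le x\le s/a.$$
The determinant formula for a rank-two update yields
$$\det(I+W\Delta)=1+(1+t)x-2c-(xq-c^2)\ge(1-c)^2+tc^2.$$
The right side is positive by the choice of $t$, so $(L',S')$ is feasible.

The matrix $\Delta$ is supported in $\Omega$, and $\Theta u=0$. Therefore (6) gives
$$\mu\langle A,\Delta\rangle=\langle\mu W+\Theta,\Delta\rangle=(1+t)\mu sA_{ii}-2\mu c.$$
Consequently,
$$f(L',S')-f(L,S)\le ts+(1+t)\rho s+\mu\big[-2c-\log\big((1-c)^2+tc^2\big)\big].$$

If $c>0$, then $t=1$, and the bracket is nonpositive because $e^{-2c}\le1-2c+2c^2$. If $c\le0$, then $t=0$, and the bracket equals $2|c|-2\log(1+|c|)\le c^2\le s/a$. In both cases $f$ grows by at most
$$(1+2\rho)s\le3\kappa s<3C.$$

If row $i$ of $S$ has a nonzero off-diagonal entry, the penalty drops by at least $3C$, and we are done. Otherwise $u=z$, so $c=x>0$, $t=1$ and $\Delta=0$. Then $f$ grows by $s<C$, while the penalty drops by $C$. ∎

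For $\mu<a$, more can be said about the diagonal.

**Lemma 5.** *Let $\rho<1$. Then $S_{ii}\ge a/(1+\rho)$ for all $i\in J$. If, in addition, $(L,S)$ is a global minimizer and $C<\mu\log(1+1/\rho)$, then $J=\{1,\dots,p\}$.*

*Proof.* Put $B=I+\mu A$. The identity $\Lambda L=0$ reads $BL=\mu WL$. Since $L\preceq\Sigma$, it follows that $LBL=\mu LWL\preceq\mu L$. Thus $X=B^{1/2}LB^{1/2}$ satisfies $X^2\preceq\mu X$, and so $L\preceq\mu B^{-1}$.

Apply the inequality $1/(1+\lambda)\le1-\lambda/(1+\rho)$, valid on $[0,\rho]$, to the eigenvalues of $\mu A$. With $r=\mu A_{ii}\in(0,\rho]$, we obtain
$$L_{ii}\le\mu\Big(1-\frac r{1+\rho}\Big). \tag{9}$$
For $i\in J$ we have $\Sigma_{ii}\ge1/W_{ii}\ge\mu/r$. Hence
$$S_{ii}\ge\mu\Big(\frac1r-1+\frac r{1+\rho}\Big)\ge\frac a{1+\rho},$$
because the middle expression decreases on $(0,\rho]$.

Now suppose $i\notin J$. Then $Le_i=\Sigma e_i$, so $L_{ii}>0$ and $BLe_i=\mu e_i$. Define the positive semidefinite matrices
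$$L'=L-\frac{Le_ie_i^\top L}{L_{ii}},\qquad S'=S+\frac{e_ie_i^\top}{A_{ii}}.$$
The Schur complement formula gives $\det(L'+S')=\det\Sigma/(L_{ii}A_{ii})>0$. Also, $\langle B,L'-L\rangle=-\mu$ and $\mu\langle A,S'-S\rangle=\mu$. Therefore
$$F(L',S')-F(L,S)=C+\mu\log(L_{ii}A_{ii}).$$
The function $r(1-r/(1+\rho))$ increases on $(0,\rho]$, since $\rho<(1+\rho)/2$. By (9), it follows that $L_{ii}A_{ii}\le\rho/(1+\rho)$. Global optimality thus forces $C\ge\mu\log(1+1/\rho)$. ∎

The constant in Lemma 3 cannot be improved for any value of the parameters.

**Proposition 1.** *For all $C,\mu,a>0$ and $\omega>Ca/\mu$, there are $p$ and $\check\Sigma\succeq aI_p$ such that every global minimizer of (2) satisfies $0<|S_{12}|<\omega$.*

The proof is given in the Appendix.

*Proof of Theorem 2.* We begin with the lower bounds. Let $(L,S)$ be a global minimizer. By Lemmas 3 and 4, the nonzero entries of $S$ have modulus at least $C/\kappa$. If $\gamma<C/(2\kappa^2)$, then $\sqrt{2\gamma C}<C/\kappa$ and $\sqrt{2C/\gamma}>2\kappa$. By Lemma 2, condition (5) holds. This proves the lower bounds for $\mu\ge a$ and in Point 3.

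In the remaining cases, $\rho<1$ and $C<\mu\log(1+1/\rho)$. By Lemmas 2, 3 and 5, all $|G_{ij}|$ are at most $\rho$, and all nonzero $|S_{ij}|$ are at least
$$\nu=\min\{C/\rho,\ a/(1+\rho)\}.$$
If $\gamma<\nu^2/(2C)$, then $\sqrt{2\gamma C}<\nu$ and $\sqrt{2C/\gamma}>2C/\nu\ge2\rho$, so (5) holds. Since $\nu=C/\rho$ exactly when $C\le a\mu/(a+\mu)$, the other lower bounds follow.

For the upper bounds, Proposition 1 and (5) give $\gamma_*\le\omega^2/(2C)$ for every $\omega>Ca/\mu$. This completes Point 1.

For Points 2 and 3, take $p=1$ and $\check\Sigma=a$. The best pair with $S\ne0$ is $(0,a)$, with value $C$. The best pair with $S=0$ is $(a\mu/(a+\mu),0)$, with value $\mu\log(1+a/\mu)$. In Point 2 the first pair is optimal, and (5) requires $\gamma<a^2/(2C)$. In Point 3 the second pair is optimal. There $\Xi=-1$, so $|G|\ge1$ for every $\Theta\ge0$, and (5) requires $\gamma\le2C$. ∎

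*Remark 2.* If $a=\lambda_{\min}(\check\Sigma)$, the Hessian of $f$ at an exact fit $L+S=\check\Sigma$ has norm $K_0=2\mu/a^2$. Point 1 then reads $\gamma_*=(C/\mu)/K_0$. The worst-case threshold thus differs from the inverse curvature by exactly the factor $C/\mu$.

## IV. Numerical Algorithm

Lemmas 3 and 4 apply at every local minimizer, so they define a descent method.

**Algorithm 1** (support pruning). Start from any $(L,S)\in\mathscr D$.

1. Replace $(L,S)$ by a minimizer of $f$ on $\mathscr D(\operatorname{supp}S)$.
2. If $S$ has no entry with $0<|S_{ij}|<C/\kappa$, stop.
3. Choose such an entry. Apply (7) if $i\ne j$ and (8) if $i=j$, and return to Step 1.

**Proposition 2.** *Algorithm 1 never increases $F$ and stops after at most $p(p+1)/2+1$ convex subproblems. Its output is a local minimizer that is P-stationary for all $\gamma<C/(2\kappa^2)$. For $\mu\ge a$, this is the whole interval $(0,\gamma_*)$.*

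*Proof.* Step 1 increases neither $f$ nor the support. Its result minimizes $f$ on its own support, so it is a local minimizer by Theorem 1. By Lemmas 3 and 4, Step 3 lowers $F$ and strictly shrinks the symmetric support. This can happen at most $p(p+1)/2$ times. At termination, Step 2 and Lemma 2 give (5). ∎

The corresponding statement for the ADMM of [2] assumes that the iterates converge. Proposition 2 needs no such assumption, but it does require exact solutions of the convex subproblems.

## V. Examples

The proof of [2, Theorem 2] compares a global minimizer with its hard-thresholded gradient step, which need not be positive semidefinite. The following examples show that the range $(0,1/(2K))$ itself fails.

### A. The abstract model

Let $p=2$, $C=1$, $0<\delta<1$, and
$$f(L,S)=\tfrac12\|L-I\|_{\rm F}^2+\tfrac12\|S-S^*\|_{\rm F}^2,\qquad S^*=\begin{bmatrix}\delta&3\\3&10/\delta\end{bmatrix}\succ0.$$
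This function is strictly convex, and $K=1$. A feasible pair with $S_{12}=0$ has $F\ge9$, and one with $S_{12}\neq0$ has $\|S\|_0=4$. Hence $(I,S^*)$ is the global minimizer. By (5), it is P-stationary only for $\gamma<\delta^2/2$. No range depending only on $K$, $C$ and $p$ is therefore possible for general $f$.

### B. The FA objective

Let $p=3$, $C=2$ and $\mu\to\infty$. Put $Z=e_1e_2^\top+e_2e_1^\top$ and
$$L^*=\begin{bmatrix}1&1&0\\1&1&0\\0&0&0\end{bmatrix},\qquad S^*=20\begin{bmatrix}2/\mu&0&\sqrt\mu\\0&1&0\\\sqrt\mu&0&\mu^2\end{bmatrix}\succ0.$$
Define the data by $\check\Sigma^{-1}=(L^*+S^*)^{-1}-Z/\mu$. Write $\tilde X=D^{-1}XD^{-1}$, where $D=\operatorname{diag}(1,1,\sqrt{20}\,\mu)$. Then
$$\tilde L^*+\tilde S^*=\begin{bmatrix}1+40/\mu&1&\sqrt{20/\mu}\\1&21&0\\\sqrt{20/\mu}&0&1\end{bmatrix},$$
and $D^{-1}\check\Sigma D^{-1}$ differs from this matrix by $O(1/\mu)$. Their common limit has smallest eigenvalue $11-\sqrt{101}>0.95$. For large $\mu$ we thus have $\check\Sigma\succeq0.95I$ and $F(L^*,S^*)=12+O(1/\mu)$.

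At $(L^*,S^*)$ we have $\Xi=-Z$ and $\Lambda=I-Z$. The pair is P-stationary with $\Theta=0$ and small $\gamma$. By Theorem 1, it minimizes $f$ on its support.

Consider any feasible pair with $F\le13$. It satisfies $\|S\|_0\le6$, $\operatorname{tr}L\le13$ and $\mathcal D(L+S\|\check\Sigma)\le13/\mu$. Hence $\tilde L+\tilde S$ has the same limit as above. In particular $(L+S)_{22}\to21$, so $S_{22}>0$.

Suppose $S_{13}=0$. Then $(\tilde L+\tilde S)_{13}=O(1/\mu)$. On the coordinates $\{1,3\}$, both scaled covariance matrices tend to $I_2$, and near $I_2$ we have $\mathcal D(X\|Y)=(\frac12+o(1))\|X-Y\|_{\rm F}^2$. Lemma 1 then gives $\mathcal D(L+S\|\check\Sigma)\ge(20+o(1))/\mu$, a contradiction.

So $S_{13}\ne0$, which forces $S_{11},S_{33}>0$. Any further entries would raise $\|S\|_0$ to at least seven. Thus $\operatorname{supp}S=\operatorname{supp}S^*$, and $(L^*,S^*)$ is a global minimizer for large $\mu$.

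The sublevel set through $(0,\check\Sigma)$ lies in $\{F\le18\}$, where $L+S\succeq0.9I$ for large $\mu$. On the set $\{L+S\succeq0.9I\}$, the gradient of $f$ is Lipschitz with constant $2\mu/0.81$, so $K=3\mu$ is admissible. The range in [2] would be $\gamma<1/(6\mu)$. However, $S^*_{11}=40/\mu$, and (5) requires
$$\gamma<400/\mu^2.$$
The order $\mu^{-2}$ in Theorem 2 therefore already occurs in dimension three with a positive definite sparse part.

## VI. Conclusion

In ℓ₀ Factor Analysis, P-stationarity is equivalent to local optimality. Global minimizers satisfy it on an explicit range of step sizes that depends only on $C$, $\mu$ and a lower eigenvalue bound for the data. The range is exact if $\mu\ge a$ or $C\le a\mu/(a+\mu)$. In the other cases, a gap of a factor of at most four remains. The extremal instances are large and ill-conditioned, so the best constant in a fixed dimension also remains open.

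## Appendix: Proof of Proposition 1

Multiplying $(\check\Sigma,\mu,C,L,S)$ by a positive number multiplies $F$ by that number. After dividing all data, including $a$ and $\omega$, by a number strictly between $a$ and $\omega\mu/C$, we may assume
$$a<1,\qquad \omega>C/\mu.$$

We first allow some entries to be free of charge. Let $\mathcal G$ be a symmetric set of positions that contains the diagonal but not $(1,2)$, and put
$$F_{\mathcal G}(L,S)=f_{\check\Sigma}(L,S)+C\,|\operatorname{supp}S\setminus\mathcal G|.$$
Call $(\check\Sigma,\mathcal G,\beta)$ a *witness* if:

- $\check\Sigma\succ aI$;
- some feasible pair has $F_{\mathcal G}<\beta$;
- every feasible pair with $F_{\mathcal G}\le\beta$ has $0<|S_{12}|<\omega$.

Proposition 1 follows from the next two lemmas.

**Lemma 6.** *A witness exists.*

**Lemma 7.** *If a witness exists, then there is $\check\Sigma'\succeq aI$, of larger size, for which every global minimizer $(L',S')$ of (2) satisfies $0<|S'_{12}|<\omega$.*

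### Proof of Lemma 6

We start from a small problem in which $f$ grows almost like $2\mu$ times the modulus of one entry. We shift that entry by $\sigma$, and then use many copies of the auxiliary variables to hold the other entries in place. In the block matrices below, $I=I_2$ and $N=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

*Step 1: a four-dimensional inequality.* For $b>0$ and a symmetric $2\times2$ matrix $T$, let
$$\mathcal S(T)=\begin{bmatrix}T+b^2I&bI\\bI&I\end{bmatrix}.$$
This matrix is positive semidefinite exactly when $T$ is. The matrix $\Pi=\mathcal S(0)/(1+b^2)$ is an orthogonal projector. Put
$$L_0=\frac\mu{1+\mu}(I_4-\Pi),\qquad f_0=f_{I_4}(L_0,\mathcal S(0)).$$
At this pair, $W=\Pi/(1+b^2)+(1+1/\mu)(I_4-\Pi)$. Hence $\Lambda$ is a positive multiple of $\Pi$, and $\Lambda L_0=0$. The leading $2\times2$ block of $\Xi$ is $\theta I$, where
$$\theta=\mu-\frac{\mu b^2}{(1+b^2)^2}-\frac{1+\mu}{1+b^2}\longrightarrow\mu\quad(b\to\infty).$$
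Fix $\sigma\in(C/\mu,\omega)$, and then fix $b$ with $\theta\sigma>C$. By convexity, every feasible pair $(L,\mathcal S(T))$ satisfies
$$f_{I_4}(L,\mathcal S(T))\ge f_0+\theta\operatorname{tr}T\ge f_0+2\theta|T_{12}|. \tag{10}$$
Choose $\beta>f_0+2C$ and $\eta>0$ such that $1+2\eta^2<1/a$ and
$$(1+\eta^2)\beta<f_0+2\min\{\theta\sigma,\ C+\theta(\omega-\sigma)\}. \tag{11}$$
This is possible because the minimum exceeds $C$. Finally, choose $\delta>0$ with $f_{I_4}(L_0,\mathcal S(\delta I))+2C<\beta$.

*Step 2: shifting the entry.* For $R\ge1$, define
$$X=\begin{bmatrix}(b^2+\delta)I&bI&-\sigma N\\bI&I&-bI\\-\sigma N&-bI&RI+\sigma N\end{bmatrix},\quad
\Psi=\begin{bmatrix}I&0&I\\0&I&0\\0&0&\eta^{-1}I\end{bmatrix},\quad
Q=\begin{bmatrix}I&0\\0&I\\-\eta I&0\end{bmatrix}.$$
Set $\Sigma^\sharp=\Psi(I_4\oplus RI)\Psi^\top$ and $L^\sharp=L_0\oplus0$, and note that $\Psi L^\sharp\Psi^\top=L^\sharp$. Set also
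$$S^\sharp=\Psi X\Psi^\top=\begin{bmatrix}(b^2+\delta+R)I-\sigma N&0&(R/\eta)I\\0&I&-(b/\eta)I\\(R/\eta)I&-(b/\eta)I&(RI+\sigma N)/\eta^2\end{bmatrix}.$$
Let $P$ be the trailing $4\times4$ block of $S^\sharp$. Direct multiplication gives
$$Q^\top\Sigma^\sharp Q=I_4,\qquad\|Q\|_2^2=1+\eta^2,\qquad(\Sigma^\sharp)^{-1}=QQ^\top+\big(0\oplus(\eta^2/R)I\big).$$
The last matrix has norm at most $1+2\eta^2$, so $\Sigma^\sharp\succ aI$.

For large $R$, Schur complements show that $X\succ0$ and $P\succ aI$. By congruence invariance of $\mathcal D$, the value $f_{\Sigma^\sharp}(L^\sharp,S^\sharp)$ tends to $f_{I_4}(L_0,\mathcal S(\delta I))$ as $R\to\infty$. Fix $R$ so large that the two matrix inequalities hold and
$$f_{\Sigma^\sharp}(L^\sharp,S^\sharp)+2C<\beta. \tag{12}$$

*Step 3: replication.* We work in dimension $2+4n$, with the indices $1,2$ followed by $n$ groups of four. For a unit vector $v\in\mathbb R^n$, let $U(v)=I_2\oplus(v\otimes I_4)$, which has orthonormal columns. Put $v_0=n^{-1/2}(1,\dots,1)^\top$, $U=U(v_0)$, and
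$$P_n=0_{2\times2}\oplus\big((I_n-v_0v_0^\top)\otimes P\big).$$
Define
$$\check\Sigma_n=U\Sigma^\sharp U^\top+P_n,\qquad S_n=US^\sharp U^\top+P_n,\qquad L_n=UL^\sharp U^\top.$$
In a common orthonormal basis, these matrices are $\Sigma^\sharp\oplus P\oplus\dots\oplus P$, $S^\sharp\oplus P\oplus\dots\oplus P$ and $L^\sharp\oplus0$. Thus $\check\Sigma_n\succ aI$, the norms $\|\check\Sigma_n\|_2$ are bounded, and $f_{\check\Sigma_n}(L_n,S_n)=f_{\Sigma^\sharp}(L^\sharp,S^\sharp)$.

Let $\mathcal G_n$ consist of the diagonal, all positions within a group, and, for $i=1,2$, the positions joining index $i$ to the $(i+2)$-th member of each group. The trailing $4n\times4n$ block of $S_n$ is $I_n\otimes P$. Hence the only nonzero entries of $S_n$ outside $\mathcal G_n$ are at $(1,2)$ and $(2,1)$. By (12), $F_{\mathcal G_n}(L_n,S_n)<\beta$.

*Step 4: $(\check\Sigma_n,\mathcal G_n,\beta)$ is a witness for large $n$.* Otherwise, along a sequence $n\to\infty$, there are feasible pairs $(L,S)$ with $F_{\mathcal G_n}\le\beta$ such that either always $S_{12}=0$ or always $|S_{12}|\ge\omega$.

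At most $\beta/C$ rows of $S$ have a nonzero entry outside $\mathcal G_n$. Call a group *clean* if it contains no such row. There are $n'\ge n-\beta/C$ clean groups. Let $v$ be their normalized indicator vector, and put $V=U(v)$. Since $v^\top v_0\to1$, we have $V^\top\check\Sigma_nV\to\Sigma^\sharp$.

Partition $V^\top SV$ into $2\times2$ blocks. By cleanness:

- its $(1,1)$ block is the leading block of $S$;
- its $(1,2)$ block is zero, and its $(1,3)$ block is diagonal;
- its trailing $4\times4$ block is the average of the diagonal blocks of $S$ over the clean groups.

This average tends to $P$. To see this, write $S=\check\Sigma_n+(L+S-\check\Sigma_n)-L$. Each group block of $\check\Sigma_n$ is $P+O(1/n)$. The other two terms have Frobenius norms bounded independently of $n$, by Lemma 1 and $\operatorname{tr}L\le\beta$. By the Cauchy–Schwarz inequality, their block averages are $O(1/\sqrt{n'})$.

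Now compress by $VQ$, and call the images of $\check\Sigma_n$, $L$ and $S$ respectively $\Sigma^\circ$, $L^\circ$ and $S^\circ$. Then $\Sigma^\circ\to I_4$. By the three properties above, the off-diagonal block of $S^\circ$ tends to $bI$, its trailing block tends to $I$, and its scalar entry $(1,2)$ satisfies
$$S^\circ_{12}=S_{12}+\sigma+o(1).$$
By (4), $f_{\Sigma^\circ}(L^\circ,S^\circ)\le(1+\eta^2)f_{\check\Sigma_n}(L,S)$. By Lemma 1, a subsequence of $(L^\circ,S^\circ)$ therefore converges to a feasible pair. Its second component is $\mathcal S(T)$ with $T_{12}=\sigma+\lim S_{12}$.

If $S_{12}=0$, then (10) gives
$$f_0+2\theta\sigma\le(1+\eta^2)\beta.$$
If $|S_{12}|\ge\omega$, then $f_{\check\Sigma_n}(L,S)\le\beta-2C$, and (10) gives
$$f_0+2\theta(\omega-\sigma)\le(1+\eta^2)\beta-2C.$$
Both inequalities contradict (11). ∎

### Proof of Lemma 7

We add large rank-one terms to the data, so that every minimizer has to pay for all positions in $\mathcal G$.

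*Step 1: construction.* Let $(\check\Sigma,\mathcal G,\beta)$ be a witness of size $p$, and let $F_{\mathcal G}(\bar L,\bar S)<\beta$. Let $\mathcal E$ be the family of sets $\{i,j\}$ with $(i,j)\in\mathcal G$, including singletons. Let $E\in\{0,1\}^{p\times|\mathcal E|}$ be its incidence matrix. For $\xi>0$, put
$$\check\Sigma_0=\check\Sigma-a\xi^2EE^\top,\qquad\beta_0=f_{\check\Sigma_0}(\bar L,\bar S)+C|\operatorname{supp}\bar S\setminus\mathcal G|.$$
By continuity, we can fix $\xi$ so small that
$$\check\Sigma_0\succeq aI,\qquad(1+\xi^2\|E\|_2^2)\beta_0\le\beta. \tag{13}$$
Next, fix an integer $m>\beta/C$ such that
$$(|\mathcal E|+2)m^2>|\mathcal E|(m+2)^2+\beta/C. \tag{14}$$

For each $\alpha\in\mathcal E$, add a set $\mathcal P_\alpha$ of $m$ new indices, these sets being disjoint. Let $\phi_\alpha$ be the vector equal to $\xi$ on $\alpha$, to $1$ on $\mathcal P_\alpha$, and to $0$ elsewhere. The matrix $\Phi$ with columns $\phi_\alpha$ has full column rank. For $M>0$, define
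$$\check\Sigma'=(\check\Sigma_0\oplus aI)+M\Phi\Phi^\top\succeq aI,\qquad\mathcal H=\bigcup_{\alpha\in\mathcal E}(\alpha\cup\mathcal P_\alpha)^2.$$
Then $\mathcal H=\operatorname{supp}\Phi\Phi^\top$, and its restriction to the original indices is $\mathcal G$.

Compare a global minimizer $(L',S')$ for $\check\Sigma'$ with the pair $\big(\bar L\oplus0,\ (\bar S\oplus aI)+M\Phi\Phi^\top\big)$. By Point 1 of Lemma 1,
$$f_{\check\Sigma'}(L',S')+C\|S'\|_0\le\beta_0+C|\mathcal H|. \tag{15}$$

*Step 2: for large $M$, every global minimizer has $\operatorname{supp}S'\supseteq\mathcal H$.* Suppose this fails along a sequence $M\to\infty$. The right side of (15) does not depend on $M$. Hence $L'$ is bounded, and Lemma 1 gives $k^{-1}\check\Sigma'\preceq L'+S'\preceq k\check\Sigma'$ with a fixed $k$. Along a subsequence, $S'/M$ converges to some $S_\infty$ with
$$k^{-1}\Phi\Phi^\top\preceq S_\infty\preceq k\Phi\Phi^\top.$$
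Thus $S_\infty=\Phi Z\Phi^\top$ with $Z\succ0$. Eventually $\operatorname{supp}S'\supseteq\operatorname{supp}S_\infty$, so (15) gives
$$\|S_\infty\|_0\le|\mathcal E|(m+2)^2+\beta/C.$$

On $\mathcal P_\alpha\times\mathcal P_{\alpha'}$, all entries of $S_\infty$ equal $Z_{\alpha\alpha'}$. A nondiagonal $Z$ would produce at least $(|\mathcal E|+2)m^2$ nonzero entries, contrary to (14). So $Z$ is diagonal and $\operatorname{supp}S_\infty=\mathcal H$. This contradicts the choice of the sequence.

*Step 3: return to the witness.* Fix such an $M$ and any global minimizer. Let $d=|\operatorname{supp}S'\setminus\mathcal H|$. By Step 2 and (15),
$$f_{\check\Sigma'}(L',S')+Cd\le\beta_0. \tag{16}$$
In particular $d<m$. Each $\mathcal P_\alpha$ therefore contains an index $\pi(\alpha)$ whose row in $S'$ has no nonzero entry outside $\mathcal H$. Let $Q$ now denote the matrix with columns
$$e_i-\xi\sum_{\alpha\ni i}e_{\pi(\alpha)},\qquad i=1,\dots,p.$$
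Then
$$Q^\top\Phi=0,\qquad Q^\top Q=I+\xi^2EE^\top,\qquad Q^\top\check\Sigma'Q=\check\Sigma_0+a\xi^2EE^\top=\check\Sigma.$$

Let $(i,j)\notin\mathcal G$, so that no member of $\mathcal E$ contains both $i$ and $j$. For $\alpha\ni i$ and $\alpha'\ni j$, the positions $(\pi(\alpha),j)$, $(i,\pi(\alpha'))$ and $(\pi(\alpha),\pi(\alpha'))$ lie outside $\mathcal H$. By the choice of $\pi$, the matrix $S'$ vanishes there. Hence
$$(Q^\top S'Q)_{ij}=S'_{ij}\qquad\text{for }(i,j)\notin\mathcal G. \tag{17}$$
Combining (4), (13), (16) and (17), we get
$$F_{\mathcal G}(Q^\top L'Q,\,Q^\top S'Q)\le\|Q\|_2^2\big(f_{\check\Sigma'}(L',S')+Cd\big)\le\beta.$$
The witness property, together with (17) at $(1,2)$, gives $0<|S'_{12}|<\omega$. ∎

## References

[1] V. Ciccone, A. Ferrante, and M. Zorzi, "Factor models with real data: A robust estimation of the number of factors," *IEEE Trans. Autom. Control*, vol. 64, no. 6, pp. 2412–2425, 2019.

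[2] L. Wang, B. Zhu, and W. Liu, "ℓ₀ factor analysis: A P-stationary point theory," *IEEE Trans. Autom. Control*, pp. 6050–6063, 2025. Statements are cited from the preprint arXiv:2409.01888.

[3] L. Wang, W. Liu, and B. Zhu, "A Newton interior-point method for ℓ₀ factor analysis," arXiv:2504.00531, 2025.

[4] S. Zhou, L. Pan, and N. Xiu, "Newton method for ℓ₀-regularized optimization," *Numer. Algorithms*, 2021; arXiv:2004.05132.

[5] Y. Ye and Q. Li, "Subspace Newton's method for ℓ₀-regularized optimization problems with box constraint," arXiv:2505.17382, 2025.

[6] M. Nikolova, "Description of the minimizers of least squares regularized with ℓ₀-norm. Uniqueness of the global minimizer," *SIAM J. Imaging Sci.*, vol. 6, no. 2, pp. 904–937, 2013.

[7] W. Bian and X. Chen, "A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty," *SIAM J. Numer. Anal.*, vol. 58, no. 1, pp. 858–883, 2020.

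[8] X. Feng and C. Wu, "Every critical point of an ℓ₀ composite minimization problem is a local minimizer," arXiv:1912.04498, 2019.

[9] P. Zhang, N. Xiu, and H. Qi, "On the stationary duality of structural composite cardinality optimization," arXiv:2605.08684, 2026.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[11] L. Vandenberghe and M. S. Andersen, "Chordal graphs and semidefinite optimization," *Found. Trends Optim.*, vol. 1, no. 4, pp. 241–433, 2015.

[12] M. A. Ajiz and A. Jennings, "A robust incomplete Choleski-conjugate gradient algorithm," *Int. J. Numer. Methods Eng.*, vol. 20, pp. 949–966, 1984.
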